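# The Maximum Risk of the OPT Model Average Estimator: A Sharp Threshold for Its Tuning Range

Claude

*Autonomous unpublished manuscript*

The OPT estimator of Liang, Zou, Wan, and Zhang (2011) averages normal linear regressions with weights that involve a power $c\in[-\bar c,0]$ of each residual sum of squares. Its tuning parameters minimize an approximately unbiased estimate of the mean squared error (MSE) of the focus coefficients. We determine how far the tuning range can be extended. For all-subset or fully nested candidate lists, we find, up to absolute constants, the largest possible ratio of the risk of OPT to that of the full model. The ratio has a phase transition where $\bar c$ equals the residual degrees of freedom $\nu$. As $\nu\to\infty$, it is bounded if $\bar c/\nu$ tends to a limit below one, is asymptotic to $\sqrt{8\nu}$ if $\bar c=\nu$, and is of order $\nu$ if the limit is finite and above one. The original choice $\bar c=n/2$ crosses the threshold when the regressors number more than $n/2$, and OPT can then be inconsistent. The cause is the approximation in the criterion. For $\nu\ge3$, we give a closed-form unbiased estimate of the scaled risk whose minimizer has a bounded risk ratio over the entire range $c\le0$.

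KEY WORDS: Finite sample risk; Focus regressors; Inconsistency; Phase transition; Smoothed AIC; Unbiased MSE estimate.

## 1. INTRODUCTION

Model averaging is often recommended as protection against a poor choice of model. When the weights are themselves tuned on the data, it is natural to ask how much of this protection remains. A basic measure is the maximum risk of the resulting estimator relative to least squares in the full model.

Liang, Zou, Wan, and Zhang (2011, hereafter LZWZ) embedded the smoothed AIC and BIC weights of Buckland, Burnham, and Augustin (1997) in a three-parameter family. They derived an unbiased MSE estimator for each member, replaced an integral in it by a simpler quantity, and defined the OPT estimator by minimizing the result. One of the parameters is an exponent $c\le0$, which they restricted to $c\ge-\bar c$, with $\bar c=n/2$ in their simulations. Their optimality theorem is asymptotic and concerns prediction loss on a restricted weight set. It does not cover the estimator of the focus coefficients, for which we know of no published finite sample risk bound.

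More is known about related procedures. For the Mallows estimator of Hansen (2007), Hansen (2014) compared the asymptotic risk with that of the full model, Peng (2025) proved oracle inequalities, and Xu and Zhang (2024) showed that loss optimality can fail when a candidate is true. Leung and Barron (2006) bounded the risk of exponential weights at a fixed temperature, and Giraud (2008) treated unknown variance. Tuning by an unbiased risk estimate was studied by Tibshirani and Rosset (2019), by Cauchois, Ali, and Duchi (2021) for linear estimators, and by Bellec and Zhang (2021) for finitely many Lipschitz estimators. These results do not apply to OPT. Its criterion is optimized over a continuum of nonlinear estimators and contains a derivative term that can take either sign.

This article finds the order of the maximum risk ratio of OPT for every sample size and every finite $\bar c$. With $\nu$ residual degrees of freedom, and under a mild condition on the candidate list, the ratio is within absolute constant factors of

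$$
K=2+\frac{2\bar c}{\nu}\Big\{\bar c-\nu+\sqrt{(\bar c-\nu)^2+2\nu}\Big\}. \tag{1}
$$

It is asymptotic to $K$ when $\nu\to\infty$ and $\bar c/\nu\to1$.

Unbounded risk ratios are familiar for sparse estimators, where they arise along parameter sequences that drift with $n$ (Leeb and Pötscher 2008). The failure here is stronger. With one focus regressor and $\bar c/n$ bounded away from one from above, OPT is inconsistent on an open set of fixed parameters for almost every limiting design. We also show that the transition disappears when an exactly unbiased criterion is used.

Section 2 introduces the model and the criteria. Section 3 gives the risk bounds and the inconsistency result, and Section 4 applies them to the choice $\bar c=n/2$. Section 5 treats exactly unbiased criteria, and Section 6 concludes. All proofs are in the Appendix.

## 2. MODEL SETUP AND ESTIMATORS

Following Danilov and Magnus (2004) and LZWZ, let

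$$
y=X\beta+Z\gamma+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n). \tag{2}
$$

The $k\ge1$ columns of $X$ are focus regressors, and the $m$ columns of $Z$ are auxiliary. The matrix $(X:Z)$ is nonrandom with full column rank, and $\nu=n-k-m\ge1$. Put

$$
M=I_n-X(X'X)^{-1}X',\qquad Q=(X'X)^{-1}X'Z(Z'MZ)^{-1/2},\qquad V=(X'X)^{-1}+QQ'.
$$

Let $\theta=(Z'MZ)^{1/2}\gamma$, so that $\hat\theta=(Z'MZ)^{-1/2}Z'My\sim N(\theta,\sigma^2I_m)$. The full model gives the estimator $\hat\beta_u=(X'X)^{-1}X'y-Q\hat\theta$, whose risk under squared error loss is $\sigma^2\operatorname{tr}V$. Its residual sum of squares is $S\sim\sigma^2\chi^2_\nu$, and $\hat\sigma^2=S/\nu$. The statistics $X'y$, $\hat\theta$, and $S$ are independent.

The candidates are distinct models, each containing $X$ and a subset of the columns of $Z$. The full model is always a candidate. Model $i$ has $q_i$ regressors, estimator $\hat\beta_i$, and residual sum of squares $R_i$. There is a nonrandom orthogonal projection $P_i$ such that

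$$
d_i=\hat\beta_i-\hat\beta_u=QP_i\hat\theta,\qquad R_i=S+\|P_i\hat\theta\|^2 .
$$

Write $h_i=\operatorname{tr}(QP_iQ')$ and $v_i=S/R_i\in(0,1]$. With $t=-c$, the weights in LZWZ's equation (9) are

$$
\lambda_i\propto a^{q_i}(n-q_i)^bR_i^{-t},\qquad a>0,\quad b\ge0,\quad 0\le t\le\bar c. \tag{3}
$$

Let $\bar d=\sum_i\lambda_id_i$ and $\bar h=\sum_i\lambda_ih_i$. The model average estimator is $\hat\beta_f=\hat\beta_u+\bar d$.

An argument $s$ will indicate that $S$ is replaced by $s$ while $\hat\theta$ and $(a,b,t)$ are held fixed. Define

$$
F(s)=-2\bar h(s)+4t\sum_i\lambda_i(s)\frac{d_i'\{d_i-\bar d(s)\}}{R_i(s)} .
$$

The exact unbiased risk estimate of LZWZ is $\hat\sigma^2\operatorname{tr}V+C_e$, where

$$
C_e=\|\bar d\|^2+\tfrac12S^{1-\nu/2}\int_0^Ss^{\nu/2-1}F(s)\,ds. \tag{4}
$$

Their working criterion, equation (11) of their article, replaces $F(s)$ by $F(S)$. It equals $\hat\sigma^2\operatorname{tr}V+C_a$, where

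$$
C_a=\|\bar d\|^2-2\hat\sigma^2\bar h+\frac t\nu\,\Gamma,\qquad
\Gamma=4\sum_i\lambda_iv_i\,d_i'(d_i-\bar d). \tag{5}
$$

The estimator $\hat\beta_{\rm OPT}$ uses the weights (3) that minimize $C_a$.

The parameter set in (3) is not compact. For each criterion in this article, *minimizing weights* therefore means a measurably chosen limit point of the weights along a minimizing sequence. This includes any minimizer when one exists, and our results hold for every such choice. Unless stated otherwise, $\bar c$ is finite, and we write $\tau=\bar c/\nu$.

For given $n,k,m,\bar c$ and a given candidate list, the quantity of interest is

$$
\mathcal R=\sup_{X,Z}\ \sup_{\beta,\gamma,\sigma}\ \frac{E\|\hat\beta_{\rm OPT}-\beta\|^2}{\sigma^2\operatorname{tr}V}.
$$

## 3. MAXIMUM RISK OF THE OPT ESTIMATOR

### 3.1 An Upper Bound for Every Design

Our first result limits the distance between OPT and the full model estimator in every sample.

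**Theorem 1.** Let $K$ be given by (1). For every design, every candidate list containing the full model, and every $y$ with $S>0$,

$$
\|\hat\beta_{\rm OPT}-\hat\beta_u\|^2\le K\hat\sigma^2\operatorname{tr}(QQ'). \tag{6}
$$

Consequently $\mathcal R\le(1+\sqrt K)^2\le3K$.

*Proof.* See the Appendix.

If $\tau<1$, then $K\le2/(1-\tau)$, whatever the number of candidates and the degree of collinearity. As $\nu\to\infty$, there are three regimes:

$$
K\sim
\begin{cases}
2/(1-\tau_0), & \tau\to\tau_0<1,\\
2\big(s+\sqrt{s^2+2}\big)\sqrt\nu, & \bar c=\nu+s\sqrt\nu,\ s\text{ fixed},\\
4\tau_0(\tau_0-1)\nu, & \tau\to\tau_0\in(1,\infty).
\end{cases}
$$

### 3.2 A Matching Lower Bound

The lower bound needs only three suitable candidates.

*Condition 1.* The list contains the full model, a model that omits exactly one auxiliary regressor, and a model that omits at least two.

When $m\ge2$, this holds both for the list of all $2^m$ subsets and for the nested list of $m+1$ models.

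**Theorem 2.** Assume model (2) and Condition 1.

(a) There is an absolute constant $\kappa>0$ such that $\kappa K\le\mathcal R\le3K$ for all $k\ge1$, $m\ge2$, $\nu\ge1$, and $0\le\bar c<\infty$.

(b) If $\nu\to\infty$ and $\tau\to1$, then $\mathcal R/K\to1$. In particular, $\mathcal R\sim\sqrt{8\nu}$ when $\bar c=\nu$.

(c) If $\nu\to\infty$ and $\tau\to\tau_0\in(1,\infty]$, then

$$
\liminf\frac{\mathcal R}{K}\ge
\begin{cases}
1/\tau_0,&\tau_0\le2,\\
1/\{4(1-1/\tau_0)\},&\tau_0\ge2.
\end{cases}
$$

In (b) and (c), $k$, $m$, and the list may vary along the sequence.

*Proof.* See the Appendix.

Thus, under Condition 1 and as $\nu\to\infty$, the risk ratio stays bounded if and only if $\limsup\bar c/\nu<1$.

The following informal calculation explains the threshold. Take $k=1$, and suppose nearly all the weight is on one model with values $d>0$, $v$, and $h$. A very small weight on a model that fits extremely badly can move $\bar d$ to any value above $d$. Criterion (5) is then close to

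$$
\bar d^{\,2}-2\hat\sigma^2h+4\tau vd(d-\bar d).
$$

If $2\tau v>1$, this is minimized at $\bar d=2\tau vd$, with value

$$
4\tau v(1-\tau v)d^2-2\hat\sigma^2h .
$$

The estimated squared bias $d^2$ is therefore charged at the rate $4\tau v(1-\tau v)$. Since $v$ can be close to one, the charge can nearly vanish at $\tau=1$. For $\tau>1$ it can be negative, so the criterion rewards bias.

### 3.3 Inconsistency at Fixed Parameter Values

The proof of Theorem 2 uses a particular design and large coefficients. Above the threshold, OPT also fails under conventional asymptotics.

*Condition 2.* We have $k=1$, the number $m$ and the list are fixed, and $n^{-1}(X:Z)'(X:Z)$ tends to a positive definite matrix $\Sigma$. For each $J\subset\{1,\dots,m\}$ and $j\in J$, the coefficient of $X$ in the limiting regression of $Z_j$ on $X$ and $\{Z_l:l\notin J\}$ is nonzero.

Each of these coefficients is a rational function of $\Sigma$ that is not identically zero. The last requirement therefore excludes only a Lebesgue null set of matrices.

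**Theorem 3.** Assume model (2) and Conditions 1 and 2, fix $\sigma$, and let $n\to\infty$.

(a) If $\limsup\bar c/n\le1$, then $\sup_{\beta,\gamma}E(\hat\beta_{\rm OPT}-\beta)^2\to0$.

(b) If $\liminf\bar c/n>1$, there is a nonempty open set $\mathcal O\subset\mathbb R^m$ with the following property. For each $\gamma\in\mathcal O$ there is $\Delta>0$ such that $\Pr(|\hat\beta_{\rm OPT}-\beta|>\Delta)\to1$ for every $\beta$.

(c) If all $c\le0$ are allowed, then for $\gamma$ in a nonempty open set, $\Pr(\inf C_a=-\infty)\to1$.

*Proof.* See the Appendix.

Part (c) shows that some restriction on $c$ is needed even for the minimization to be well posed.

## 4. EXAMPLES

Both examples use the range $\bar c=n/2$ chosen by LZWZ, which is the smallest that contains the smoothed AIC and BIC weights.

*Example 1.* Here $\tau<1$ exactly when $k+m<n/2$. Under Condition 1, Theorems 1 and 2 give the following as $n\to\infty$.

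| Number of regressors $k+m$ | Maximum risk ratio $\mathcal R$ |
|---|---|
| $o(n)$ | at most $9+o(1)$ |
| $n/2$ | $(2+o(1))\sqrt n$ |
| $3n/4$ | between $(1+o(1))n$ and $(2+o(1))n$ |

The simulations of LZWZ all have $k+m\le n/3$, so they lie below the threshold.

*Example 2.* The failure does not require extreme collinearity or an unbounded signal per observation. Let $4$ divide $n$, and take $k=1$ and $m=3n/4-1$, so that $\nu=n/4$ and $\tau=2$. For orthonormal vectors $e,f_1,\dots,f_m$, put

$$
X=\sqrt n\,e,\qquad Z_j=\sqrt n(f_j+e)\quad(j=1,2),\qquad Z_j=\sqrt n\,f_j\quad(j\ge3).
$$

Let $\sigma=1$ and $\gamma=(1/4,5,0,\dots,0)'$. Use the nested list in which model $j$ omits $Z_1,\dots,Z_j$, for $j=0,\dots,m$. Then $\operatorname{var}(\hat\beta_u)=3/n$, and

$$
(d_1,d_2,v_1,v_2)\xrightarrow{p}(1/4,\ 21/4,\ 4/5,\ 4/405).
$$

By Lemma A.1, the weights $19/20$ and $1/20$ on models 1 and 2 are a limit of weights (3) with $t=\bar c$. For these weights $\bar d\to1/2$ and $\Gamma\to-19/135$ in probability. Hence

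$$
\inf C_a\le\tfrac14-\tfrac{38}{135}+o_p(1)=-\tfrac{17}{540}+o_p(1).
$$

On the other hand, (A.1) gives $C_a\ge-\bar d^{\,2}-4\hat\sigma^2/n$ for all weights and all $t\le\bar c$. The OPT weights therefore satisfy $\bar d^{\,2}\ge17/540-o_p(1)$, and

$$
\Pr(|\hat\beta_{\rm OPT}-\beta|>0.17)\to1 .
$$

The full model estimator is $\sqrt n$-consistent in the same problem.

## 5. WEIGHT CHOICE BY EXACTLY UNBIASED CRITERIA

The transition might be attributed to the weight family, to risk minimization itself, or to the step from (4) to (5). The next result shows that the last of these is responsible. Let $\hat\beta_e$ use the weights (3) that minimize the exact criterion $C_e$.

**Theorem 4.** Assume model (2) with $\nu\ge3$, and put $K_e=1+\sqrt{1+4\bar c/(\nu-2)}$. For every design and every list containing the full model,

$$
\|\hat\beta_e-\hat\beta_u\|^2\le K_e\hat\sigma^2\operatorname{tr}(QQ'),\qquad
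\frac{E\|\hat\beta_e-\beta\|^2}{\sigma^2\operatorname{tr}V}\le\big(1+\sqrt{K_e}\big)^2 .
$$

*Proof.* See the Appendix.

This ratio is bounded whenever $\bar c=O(\nu)$. In Example 2 it is at most $9+o(1)$, while the ratio for OPT is of order $n$.

LZWZ introduced their approximation to avoid the integral in (4). The integral can be avoided without approximation by estimating the risk divided by $\sigma^2$, which ranks the tuning parameters in the same way. General unbiased estimates of this scaled risk go back to Efron and Morris (1976); see Fourdrinier and Wells (2012, section 3). For the weights (3), the derivatives with respect to $S$ cancel and leave

$$
C_*=(\nu-2)\frac{\|\bar d\|^2}{S}-2\bar h+4t\sum_i\lambda_i\frac{\|d_i-\bar d\|^2}{R_i}. \tag{7}
$$

**Theorem 5.** Assume model (2) with $\nu\ge3$, and let the list contain the full model.

(a) For each fixed $a>0$, $b\ge0$, and $t\ge0$,

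$$
E(\operatorname{tr}V+C_*)=E\|\hat\beta_f-\beta\|^2/\sigma^2 .
$$

(b) Let $\hat\beta_*$ use the weights (3) that minimize $C_*$, where $\bar c=\infty$ is allowed. For every design,

$$
\frac{E\|\hat\beta_*-\beta\|^2}{\sigma^2\operatorname{tr}V}\le\Big(1+\sqrt{\frac{2\nu}{\nu-2}}\Big)^2 .
$$

*Proof.* See the Appendix.

Formula (7) is an unknown-variance counterpart of the risk identity of Leung and Barron (2006), whose derivative term is also a nonnegative measure of dispersion. It costs no more to evaluate than (5).

By (A.7), the two criteria are related by

$$
\frac{C_a}{\hat\sigma^2}-C_*=\frac{2\|\bar d\|^2}{S}-2\frac{\partial\|\bar d\|^2}{\partial S}.
$$

The working criterion thus favors weights whose departure from the full model grows rapidly with $S$. The examples of Sections 3 and 4 exploit this term.

## 6. CONCLUDING REMARKS

The residual degrees of freedom set a sharp limit on the tuning range of the OPT estimator of the focus coefficients. When $\bar c/\nu$ stays below one by a fixed margin, OPT has a finite sample guarantee for every design. Under Condition 1 and as $\nu\to\infty$, its maximum risk ratio is otherwise unbounded. Criterion (7) removes this limit at no additional computational cost. These findings do not contradict the optimality theorem of LZWZ, which concerns a different loss and a restricted weight set.

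Two questions remain open. We have identified the leading constant of $\mathcal R$ only when $\tau\to1$; for fixed $\tau>1$, our asymptotic bounds differ by a factor of less than four. We also do not know whether the growth in $\bar c/\nu$ allowed by Theorem 4 actually occurs.

## APPENDIX: PROOFS OF THEOREMS

We use two elementary facts repeatedly. First, letting $a\to\infty$ with $b=t=0$ puts all the weight on the full model. Hence each of $C_a$, $C_e$, and $C_*$ has infimum at most zero. Second, $4d_i'(d_i-\bar d)=\|2d_i-\bar d\|^2-\|\bar d\|^2$ and $0<v_i\le1$, so

$$
\Gamma\ge-\|\bar d\|^2. \tag{A.1}
$$

The criterion $C_a$ is continuous in $(\lambda,t)$. Therefore the OPT weights, together with some $t\in[0,\bar c]$, attain $\inf C_a$ in (5).

**Lemma A.1.** Let $q'<q''$ be consecutive among the model sizes in the list, and let $t\ge0$ and $p\in(0,1)$. Give total weight $p$ to size $q'$ and $1-p$ to size $q''$, divided within each size in proportion to $R_i^{-t}$. This vector is a limit of weights of the form (3) with the same $t$.

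*Proof.* Choose $\vartheta$ so that $\ell(q)=\log(n-q)+\vartheta q$ takes equal values at $q'$ and $q''$. By strict concavity, $\ell$ is smaller at every other size in the list. Put $a=a_0e^{b\vartheta}$ and let $b\to\infty$. The weight on all other sizes vanishes. The odds between the two remaining sizes do not depend on $b$, and they range over $(0,\infty)$ as $a_0$ varies. ∎

### Proof of Theorem 1

The case $Q=0$ is trivial. Otherwise, let $\|Q\|$ denote the operator norm, and put

$$
\rho^2=S\|Q\|^2,\qquad T=\frac{\operatorname{tr}(QQ')}{\|Q\|^2}\ge1,\qquad \delta=\tau-1,\qquad x_T=\delta+\sqrt{\delta^2+2T/\nu}.
$$

Writing $x_1$ for the value of $x_T$ at $T=1$, we have

$$
x_1^2-2\delta x_1=2/\nu,\qquad K=2+2\tau\nu x_1. \tag{A.2}
$$

If $\tau<1$, this gives $\nu x_1\le1/(1-\tau)$, and so $K\le2/(1-\tau)$.

At the OPT weights, define $x\ge0$ by $\|\bar d\|^2=\rho^2x(x+2)$. Fix $i$ and let $r=\|d_i\|/\rho$. Since $\|d_i\|\le\|Q\|\,\|P_i\hat\theta\|$, we have $v_i\le1/(1+r^2)$. Moreover,

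$$
2r\big\{r-\sqrt{x(x+2)}\big\}+x(1+r^2)=\big(r\sqrt{x+2}-\sqrt x\big)^2\ge0 .
$$

By the Cauchy–Schwarz inequality, it follows that $d_i'(d_i-\bar d)\ge-\rho^2x(1+r^2)/2$. Multiplying by $4\lambda_iv_i$ and summing gives $\Gamma\ge-2\rho^2x$.

Now $C_a\le0$ and $\bar h\le\operatorname{tr}(QQ')$, so

$$
\|\bar d\|^2\le2\hat\sigma^2\operatorname{tr}(QQ')+2\tau\rho^2x. \tag{A.3}
$$

Dividing by $\rho^2$ gives $x^2-2\delta x\le2T/\nu$, so $x\le x_T$. As a function of $T\ge0$, $x_T$ is concave and nonnegative. Hence $x_T\le Tx_1$ for $T\ge1$. Substituting this in (A.3) and using $\rho^2T=\nu\hat\sigma^2\operatorname{tr}(QQ')$ proves (6).

The risk bound follows from Minkowski's inequality, $E\hat\sigma^2=\sigma^2$, and $\operatorname{tr}(QQ')\le\operatorname{tr}V$. Finally, $(1+\sqrt K)^2\le3K$ because $K\ge2$. ∎

### Proof of Theorem 2

The upper bounds follow from Theorem 1. We prove the lower bounds in five steps.

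*Step 1: The design.* Label the regressors so that the model omitting only $Z_1$ is a candidate. Call it the *near* model. Call a candidate *remote* if it omits some $Z_j$ with $j\ge2$. Every candidate is full, near, or remote.

Take orthonormal vectors $e_1,\dots,e_k,f_1,\dots,f_m$. For $A>0$, put $\omega=(A,1,\dots,1)'$ and

$$
X=(e_1,\dots,e_k),\qquad Z_j=f_j+\omega_je_1,\qquad \gamma=(\gamma_1,L,\dots,L)',\qquad \sigma=1 .
$$

Let $\eta_0=e_1'\varepsilon$ and $\eta_j=f_j'\varepsilon$. Then $\hat\theta_j=\gamma_j+\eta_j$ and $\operatorname{tr}V=A^2+k+m-1$. Only the first coordinate of each $d_i$ can be nonzero, so we treat $d_i$ as a scalar. The model omitting the set $J$ has

$$
d_J=\sum_{j\in J}\omega_j\hat\theta_j,\qquad R_J=S+\sum_{j\in J}\hat\theta_j^2,\qquad h_J=\sum_{j\in J}\omega_j^2 .
$$

Write $u=\gamma_1+\eta_1$ and $v=S/(S+u^2)$, and define

$$
C_0=4\tau v(1-\tau v)u^2-2\hat\sigma^2,\qquad
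G=\{u>0,\ \ 2\tau v>1,\ \ C_0<-\hat\sigma^4/u^2\}.
$$

These do not depend on $L$. We claim that, for each fixed realization of $\varepsilon$ in $G$, the OPT weights satisfy

$$
\bar d\to2\tau vAu\qquad\text{as }L\to\infty. \tag{A.4}
$$

For large $L$, every $d_J$ is nonnegative. For remote models, $d_J$ is of exact order $L$ and $R_J$ is of exact order $L^2$.

*Step 2: An upper bound on the minimum.* Apply Lemma A.1 with $t=\bar c$ to the size of the near model and the next smaller size, which exists by Condition 1.

On $G$ we have $2\bar c=2\tau\nu>1$. Within the size of the near model, the remote models have relative weight $O(L^{-2\bar c})=o(1/L)$. The mean of $d_J$ within that size therefore tends to $Au$. All models of the smaller size are remote, so the mean of $d_J$ within that size tends to infinity.

Since $2\tau v>1$, for large $L$ we can choose $p\in(0,1)$ with $\bar d=2\tau vAu$, and then $p\to0$. The weight of the near model tends to one. The remote models contribute $o(1)$ to $\bar h$ and $\Gamma$, because $h_J$ and $v_Jd_J(d_J-\bar d)$ are bounded. Substitution in (5) gives

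$$
\limsup_{L\to\infty}\ \inf C_a\le A^2C_0. \tag{A.5}
$$

*Step 3: The limit of the minimizer.* At the OPT weights, $\bar d$ is nonnegative for large $L$ and is bounded in $L$ by (6). The total weight on remote models is therefore $O(1/L)$.

Consider any sequence $L\to\infty$ along which $\bar d/A\to\xi$, the weight of the near model tends to $w\in[0,1]$, and $t/\nu\to\tau'\in[0,\tau]$. Then $\xi\ge wu$ and $\bar h\to A^2w$. Each remote model satisfies

$$
4v_Jd_J(d_J-\bar d)\ge-v_J\bar d^{\,2}\to0 .
$$

Hence (5) and (A.5) imply

$$
C_0\ge\xi^2-2\hat\sigma^2w+4\tau'wvu(u-\xi).
$$

If $\xi\le u$, the right side is at least $\xi^2-2\hat\sigma^2\xi/u\ge-\hat\sigma^4/u^2$. This is impossible on $G$, so $\xi>u$. The right side is then at least

$$
\xi^2-2\hat\sigma^2+4\tau vu(u-\xi)=C_0+(\xi-2\tau vu)^2 .
$$

Thus $\xi=2\tau vu$, which proves (A.4).

*Step 4: A lower bound on the risk.* The first coordinate of $\hat\beta_{\rm OPT}-\beta$ is

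$$
\bar d-A\eta_1+\Big(\eta_0-\sum_{j\ge2}\eta_j\Big).
$$

The term in parentheses has mean zero and is independent of $(\eta_1,S)$. By (A.4) and Fatou's lemma, the lower limit of the risk as $L\to\infty$ is at least $A^2E\{(2\tau vu-\eta_1)^21_G\}$. Dividing by $\operatorname{tr}V$ and letting $A\to\infty$ yields

$$
\mathcal R\ge\Lambda(\nu,\tau):=\sup_{\gamma_1}E\{(2\tau vu-\eta_1)^21_G\}. \tag{A.6}
$$

*Step 5: Choice of $\gamma_1$.* Put $\phi=u^2/S$, so that $v=1/(1+\phi)$. The last condition in $G$ becomes

$$
\frac{4\tau\nu\,\phi(\phi-\delta)}{(1+\phi)^2}+\frac1{\nu\phi}<2 .
$$

For (b), we have $x_1\to0$. By (A.2), $\nu x_1=2/(x_1-2\delta)\to\infty$ and $K\sim2\nu x_1$. Fix $\alpha\in(0,1)$ and take $\gamma_1=(\alpha\nu x_1/2)^{1/2}$. Then $u/\gamma_1\to1$ in probability, and $\phi=\hat\alpha x_1/2$ with $\hat\alpha\to\alpha$ in probability. When $\hat\alpha\le1$,

$$
4\nu\phi(\phi-\delta)=\nu\hat\alpha x_1(\hat\alpha x_1-2\delta)\le\nu\hat\alpha x_1(x_1-2\delta)=2\hat\alpha .
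$$

Also $\nu\phi\to\infty$ and $v\to1$ in probability. It follows that $\Pr(G)\to1$ and that $(2\tau vu-\eta_1)^2/K\to\alpha$ in probability. Fatou's lemma gives $\liminf\Lambda/K\ge\alpha$. Letting $\alpha\uparrow1$ and noting that $(1+\sqrt K)^2\sim K$ proves (b).

For (c), fix $\phi_0\in(0,\tau_0-1)$ and take $\gamma_1=(\phi_0\nu)^{1/2}$. Then $\phi\to\phi_0$ in probability, so $\phi<\delta$ with probability tending to one, and $\Pr(G)\to1$. Furthermore,

$$
\frac{(2\tau vu-\eta_1)^2}{\tau^2\nu}\xrightarrow{p}\frac{4\phi_0}{(1+\phi_0)^2},\qquad
\frac{K}{\tau^2\nu}\to4\Big(1-\frac1{\tau_0}\Big).
$$

Applying Fatou's lemma and letting $\phi_0\uparrow\min(1,\tau_0-1)$ proves (c).

For (a), note first that $\mathcal R\ge1$. Indeed, for fixed $\sigma$, the Bayes risk for $\beta$ under the prior $N(0,gI)$ on $(\beta,\gamma)$ tends to $\sigma^2\operatorname{tr}V$ as $g\to\infty$. By (A.6), it suffices to show that $\max(1,\Lambda)/K$ is bounded away from zero.

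Suppose that it tends to zero along a sequence of pairs $(\nu,\tau)$. Then $K\to\infty$. After passing to a subsequence, one of two cases holds.

1. We have $\nu\to\infty$ and $\tau\to\tau_0\in[0,\infty]$. Since $K\le2/(1-\tau)$ for $\tau<1$, necessarily $\tau_0\ge1$. The arguments for (b) and (c) then give $\liminf\Lambda/K\ge1/4$.
2. The value of $\nu$ is constant and $\tau\to\infty$. Then $K\sim4\nu\tau^2$. Take $\gamma_1=0$. Every realization with $u>0$ and $S>0$ eventually belongs to $G$. By Fatou's lemma, $\liminf\Lambda/\tau^2\ge4E(v^2u^21_{\{u>0\}})>0$.

Both cases contradict the supposition. ∎

### Proof of Theorem 3

In (a), we have $K=o(n)$ and $\operatorname{tr}V=O(1/n)$, so the claim follows from Theorem 1.

For (b), index the models by their omitted sets $J$. For fixed $\gamma$, the omitted variable formula and the law of large numbers give

$$
d_J\xrightarrow{p}D_J(\gamma),\qquad R_J/n\xrightarrow{p}\sigma^2+r_J(\gamma),\qquad v_J\xrightarrow{p}v_J^0=\frac{\sigma^2}{\sigma^2+r_J(\gamma)} .
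$$

Here $r_J$ is a positive definite quadratic form in $(\gamma_j)_{j\in J}$. The function $D_J$ is a linear form in the same variables, with all coefficients nonzero by Condition 2. In particular, $v_J^0D_J^2$ is bounded in $\gamma$.

Label the regressors so that $\{1\}$ is a candidate, and let $\mathcal J$ be the set of candidates of the next smaller model size. Fix $\tau_0$ with $1<\tau_0<\liminf\bar c/n$. Choose $\gamma_1\ne0$ so small that $\tau_0v^0>1$, where $v^0=v^0_{\{1\}}$. Write $D=D_{\{1\}}\ne0$.

The sets $J\setminus\{1\}$, for $J\in\mathcal J$, are nonempty and distinct. The polynomials $\zeta\mapsto r_J(0,\zeta)$ on $\mathbb R^{m-1}$ therefore involve different sets of variables and are distinct. We can thus choose $\zeta$ with nonzero coordinates such that the numbers $r_J(0,\zeta)$ are distinct and the numbers $D_J(0,\zeta)$ are nonzero. Let $J_*$ minimize $r_J(0,\zeta)$ over $\mathcal J$. Replacing $\zeta$ by $-\zeta$ if necessary, assume that $D_{J_*}(0,\zeta)$ has the sign of $D$.

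Take $\gamma=(\gamma_1,L\zeta')'$. For large $L$, the models $\{1\}$ and $J_*$ uniquely minimize $r_J(\gamma)$ within their respective sizes. Choose $p\in(0,1)$ so that

$$
\bar D:=(1-p)D+pD_{J_*}=2\tau_0v^0D .
$$

Then $p=O(1/L)$. Let $\Gamma_0$ be the value of $\Gamma$ for the weights $(1-p,p)$ on these two models, with $d_J$ and $v_J$ replaced by their limits. As $L\to\infty$,

$$
\bar D^2+\tau_0\Gamma_0\to4\tau_0v^0(1-\tau_0v^0)D^2<0 .
$$

Fix $L$, and the corresponding $p$, so that the left side is negative. With $p$ held fixed, its negativity and the uniqueness of the two minimizers persist for all $\gamma$ in an open neighborhood $\mathcal O$.

For $\gamma\in\mathcal O$, define $\Delta>0$ by $\bar D^2/\tau_0+\Gamma_0=-3\Delta^2$. Apply Lemma A.1 with this $p$ and $t=\bar c$. Since $\bar c\to\infty$, the resulting weights converge in probability to $(1-p,p)$ on $\{1\}$ and $J_*$. Since $\tau\ge\tau_0$ for large $n$,

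$$
\tau^{-1}\inf C_a\le-3\Delta^2+o_p(1).
$$

At the OPT weights, (A.1) gives

$$
\tau^{-1}C_a\ge-\bar d^{\,2}-2\hat\sigma^2\operatorname{tr}(QQ')=-\bar d^{\,2}-o_p(1).
$$

Hence $\Pr(\bar d^{\,2}>2\Delta^2)\to1$. Because $\hat\beta_u$ is consistent, (b) follows.

For (c), use the set $\mathcal O$ constructed with $\tau_0=2$. On this set $\Gamma_0<0$. With probability tending to one, the two models uniquely minimize $R_J$ within their sizes, and their $(1-p,p)$ mixture has $\Gamma<0$. On that event, let $t\to\infty$ in Lemma A.1. The weights converge to this mixture, and (5) tends to $-\infty$. ∎

### Proof of Theorem 4

Fix $(a,b,t)$, let a dot denote differentiation in $s$, and put

$$
f(s)=\|\bar d(s)\|^2,\qquad B(s)=\sum_i\lambda_i(s)\frac{\|d_i-\bar d(s)\|^2}{R_i(s)} .
$$

Differentiating (3) gives

$$
\dot{\bar d}=-t\sum_i\lambda_i\frac{d_i-\bar d}{R_i}.
$$

Writing $d_i=(d_i-\bar d)+\bar d$ in the definition of $F$, we obtain

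$$
F=-2\bar h+4tB-2\dot f. \tag{A.7}
$$

The Cauchy–Schwarz inequality and $R_i(s)\ge s$ also give

$$
\|\dot{\bar d}\|^2\le t^2B/s. \tag{A.8}
$$

Let $r=\nu/2-1>0$, and define

$$
I_1=rS^{-r}\int_0^Ss^{r-1}f\,ds,\qquad I_2=2tS^{-r}\int_0^Ss^rB\,ds .
$$

The function $f$ is bounded, and $B$ and $\dot f$ are $O(1/s)$. These integrals therefore converge, and integration by parts gives

$$
f(S)=I_1+S^{-r}\int_0^Ss^r\dot f\,ds. \tag{A.9}
$$

Substituting (A.7) and (A.9) in (4),

$$
C_e=I_1+I_2-S^{-r}\int_0^Ss^r\bar h\,ds\ \ge\ I_1+I_2-2\hat\sigma^2\operatorname{tr}(QQ').
$$

Next, use $|\dot f|\le2\|\bar d\|\,\|\dot{\bar d}\|$, (A.8), and the Cauchy–Schwarz inequality in (A.9). With $g=\bar c/(\nu-2)$, this gives

$$
f(S)\le I_1+2\sqrt{gI_1I_2}\le\tfrac12K_e(I_1+I_2).
$$

The last inequality holds because $K_e/2$ is the largest eigenvalue of the matrix with rows $(1,\sqrt g)$ and $(\sqrt g,0)$. Thus, for all $(a,b,t)$ in (3),

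$$
\|\bar d\|^2\le\tfrac12K_e\{C_e+2\hat\sigma^2\operatorname{tr}(QQ')\}.
$$

Pass to the limit along a minimizing sequence and use $\inf C_e\le0$. This proves the first assertion, and Minkowski's inequality gives the second. ∎

### Proof of Theorem 5

For fixed $(a,b,t)$, we have $\|d_i\|\le\|Q\|\,\|\hat\theta\|$. The quantities $|F(S)|$, $B(S)$, $|\dot f(S)|$, and $f(S)/S$ are therefore bounded by a constant multiple of $1+\|\hat\theta\|^2/S$, which is integrable for $\nu\ge3$.

The vector $\hat\beta_u-\beta$ equals $-Q(\hat\theta-\theta)$ plus a centered vector independent of $(\hat\theta,S)$. Hence

$$
E\|\hat\beta_f-\beta\|^2=\sigma^2\operatorname{tr}V+Ef(S)-2E\{(\hat\theta-\theta)'Q'\bar d\}.
$$

From (3),

$$
\frac{\partial\lambda_i}{\partial\hat\theta}=-2t\lambda_i\Big(\frac{P_i\hat\theta}{R_i}-\sum_j\lambda_j\frac{P_j\hat\theta}{R_j}\Big),
$$

so the divergence of $Q'\bar d$ with respect to $\hat\theta$ is $-F(S)/2$. Gaussian integration by parts (Stein 1981) gives, as in LZWZ,

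$$
E\|\hat\beta_f-\beta\|^2/\sigma^2=\operatorname{tr}V+Ef(S)/\sigma^2+EF(S).
$$

Integration by parts against the density of $S$ (Efron and Morris 1976) gives

$$
Ef(S)/\sigma^2=E\{(\nu-2)f(S)/S+2\dot f(S)\}.
$$

The boundary terms vanish because $f$ is bounded in $s$ and $\nu\ge3$. By (A.7), the terms in $\dot f$ cancel, which proves (a).

For (b), the last term of (7) is nonnegative for every $t\ge0$, so

$$
\|\bar d\|^2\le\frac{S}{\nu-2}\{C_*+2\operatorname{tr}(QQ')\}.
$$

Passing to the limit along a minimizing sequence gives

$$
\|\hat\beta_*-\hat\beta_u\|^2\le\frac{2S\operatorname{tr}(QQ')}{\nu-2}.
$$

Minkowski's inequality and $ES=\nu\sigma^2$ complete the proof. ∎
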